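# Velocity matching learns the statistics of every ergodic system

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic models fitted by least squares to noisy or partial observations tend to relax to the mean. Guarantees on the long-time statistics of learned chaotic dynamics, in turn, typically require shadowing and an accurate Jacobian. We prove that the Velocity Matching (VM) objective of Farenga and Manzoni escapes both limitations. Applied to windows of $m$ consecutive observations, its minimizer defines a deterministic ordinary differential equation whose infinite rollouts reproduce the multi-time statistics of the data as $m\to\infty$. This holds for every square-integrable ergodic process observed with Gaussian noise of any positive size, after duplicating each sample if the process has a period-two component. No hyperbolicity, smoothness, observability or Markov property is assumed. For summable correlations the rate is $m^{-1/2}$ up to a logarithm, and this exponent is sharp. As the sampling step vanishes, the same model produces forecasts with the correct joint law of past and future. Both results follow from a stability estimate that involves no Lipschitz constant. Finally, we show that autonomous VM without memory is statistically consistent for every compactly supported ergodic measure of a smooth ODE, although on dissipative systems its Jacobian does not converge to the true one.

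## 1 Introduction

### 1.1 Background and motivation

A surrogate for a chaotic system is judged on two time scales. Over short times it should forecast, and over long times a single rollout should reproduce the statistics of the system. A common way of pursuing the second goal is to simulate the model during training.

Farenga and Manzoni (2026) propose instead *Velocity Matching* (VM), which regresses the velocity field onto the derivative of the piecewise-linear interpolant of the data. In their experiments VM recovers the Lorenz and Kuramoto–Sivashinsky attractors, which teacher forcing loses. Their theory concerns noise-free observations of the full state over a finite horizon. They leave open the effect of noise, the removal of the exponentially large Grönwall constants, and the possibility of a guarantee on invariant measures. For the last of these they suggest the implicit Jacobian regularization of VM as a route.

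There are two reasons to doubt that a general guarantee exists. First, outside the hyperbolic setting, long-time statistics need not depend continuously on the vector field, so accuracy alone cannot be enough. Second, noisy or partial observations obey no closed deterministic equation. The least-squares prediction of their future is a conditional mean, and iterating it removes variability. This is the usual argument for stochastic and generative surrogates.

We show that VM overcomes both obstacles. **Once it is given a window of past observations, this one-step regression yields a deterministic model with asymptotically correct long-time statistics and correctly distributed forecasts, whatever system produced the data.** The mechanism is not Jacobian matching.

### 1.2 Main contributions and organization

Section 2 formulates the problem and recalls that trajectory objectives can collapse to the mean, for every memory and every rollout length.

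Section 3 develops a stability theory for VM on delay windows.

- Section 3.1 shows that rollouts of the VM minimizer keep the training distribution forever. Rollouts of a smooth approximate minimizer nearly keep it for a time polynomial in the inverse excess risk.
- Section 3.2 proves the central estimate, Theorem 3.3. The learned flow carries observations across the window with an error that is controlled by the power spectrum of the data alone. For bounded spectra this error grows only logarithmically with the number of steps.

Section 4 derives the statistical guarantees.

- Theorem 4.1 is the main result. Time averages of multi-time observables along one infinite rollout converge to their true values. We show that its rate is sharp up to a logarithm, and extend it to training on a single trajectory.
- Theorem 4.4 shows that the forecasts of the same model have asymptotically the correct joint law with the past.
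- Theorem 4.5 treats autonomous VM without memory. It gives statistical consistency together with a lower bound on the Jacobian error.

Section 5 discusses the limitations of the results. Proofs are collected in the appendices.

### 1.3 Related work

**Statistical accuracy of learned chaotic dynamics.** Park et al. (2024) obtain statistical accuracy from $C^1$ generalization, assuming that shadowing holds and that the shadowing orbits are typical. Kang et al. (2026) develop the associated Jacobian matching losses. Other methods penalize statistical errors explicitly (Jiang et al., 2023; Huang et al., 2026). Our results use neither shadowing nor an added penalty. The passage from exact invariance and finite-time accuracy to infinite-time averages follows an idea that Tupper (2005) used for integrators of ergodic Hamiltonian systems.

**Marginal-preserving velocity fields.** It is well known that a conditional-mean velocity reproduces one-time marginals. This fact underlies flow matching (Lipman et al., 2023; Liu et al., 2023; Albergo and Vanden-Eijnden, 2023), mimicking theorems and their extensions to augmented states (Gyöngy, 1986; Brunick and Shreve, 2013), and ideal large-eddy simulation (Langford and Moser, 1999).

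The closest recent work is first-order trajectory matching (Jha et al., 2026). Its deterministic flow matches the one-time marginals and currents of a stochastic system. Its guarantees concern ensembles and grow exponentially with the horizon, and temporal correlations are explicitly outside its scope. We obtain multi-time statistics, along individual rollouts, over an infinite horizon.

Flow matching between consecutive samples of a time series is studied by Lim et al. (2025, 2026). In the former work, past frames are a fixed conditioning input. Here they are part of the state and move with it, which is essential to the argument.

**Closures with memory.** Delay coordinates recover a finite-dimensional deterministic system from generic noise-free observations (Takens, 1981). When noise or unresolved variables are present, closures and forecasts are usually made stochastic (Kondrashov et al., 2015; Chen et al., 2024). Brolly (2026) analyzes the variance loss of deterministic closures trained on trajectories. Theorem 4.1 shows that such a loss is not forced by determinism, nor by the use of least squares.

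### 1.4 Notation

We write $|\cdot|$ for the Euclidean and Frobenius norms, and $\|U\|=(\mathbb E|U|^2)^{1/2}$ for random vectors. A window $z\in\mathbb R^{nm}$ consists of slots $z^0,\dots,z^{m-1}\in\mathbb R^n$, slot $0$ being the most recent. An *observable of length $r$* is a function $\psi:(\mathbb R^n)^r\to\mathbb R$ with $|\psi(y)-\psi(y')|\le\sum_i|y_i-y_i'|$. For a sequence $y$ we set
$$\langle\psi\rangle_N(y)=\frac1N\sum_{k=0}^{N-1}\psi(y_k,\dots,y_{k+r-1}).$$

## 2 Trajectory-based learning from partial observations

### 2.1 Problem formulation

The following assumption is in force throughout.

**Assumption 1.** The observations are $Y_k=X_k+\sigma\xi_k$, $k\in\mathbb Z$, with $\sigma>0$. Here $X$ is a stationary sequence in $\mathbb R^n$ with $\|X_0\|<\infty$, and the $\xi_k$ are independent standard Gaussian vectors, independent of $X$.

The signal $X$ may consist of finitely many measurements of an ODE, a PDE or a stochastic system in statistical equilibrium, sampled at any step. The noise may be observational, or it may be injected during training, in which case it can be as small as desired. All our constructions commute with translations, so we take $\mathbb EY_0=0$ and put $R=\|Y_0\|$.

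The spectral measure $S$ on $(-\pi,\pi]$ is defined by $\mathbb E[Y_k\cdot Y_0]=\int e^{ik\omega}\,dS(\omega)$. We measure the energy near the Nyquist frequency $\pi$ by
$$\mathcal N(\delta)^2=\int\min\Big\{1,\frac{\delta^2}{\cos^2(\omega/2)}\Big\}\,dS(\omega).$$
The function $\mathcal N$ is nondecreasing, and
$$\mathcal N(\delta)\ge R\min\{1,\delta\},\qquad \lim_{\delta\to0}\mathcal N(\delta)^2=S(\{\pi\}),\qquad \mathcal N(\delta)^2\le2\Gamma\delta\quad\text{if } dS\le\Gamma\frac{d\omega}{2\pi}.\tag{1}$$
The last bound follows from $\cos(\omega/2)\ge1-|\omega|/\pi$.

A model with memory $m$ acts on the windows $Z_k=(Y_k,Y_{k-1},\dots,Y_{k-m+1})$.

### 2.2 Degeneracy of the trajectory objective

If $G$ is one step of a simulated model, the trajectory objective with rollout length $K$ is
$$\sum_{k=1}^K\mathbb E\,|Z_k-G^k(Z_0)|^2.\tag{2}$$
Teacher forcing is the case $K=1$. The next statement is essentially the classical stability of the optimal linear predictor (Whittle, 1963). We record it for comparison.

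> **Proposition 2.1 (Collapse to the mean).** Let $X$ be Gaussian and $m\ge1$. For $K=1$, the almost everywhere unique minimizer of (2) over all measurable maps is a linear map $G_*$ of spectral radius less than one. If $Y$ is autoregressive of order at most $m$, then $G_*$ is the unique minimizer for every $K$.

The proof is given in Appendix A. The second statement covers a sampled scalar Ornstein–Uhlenbeck process, which satisfies Assumption 1 because its spectral density is bounded below. For this process every rollout of the optimal model tends to zero, whatever the memory and the rollout length used in training.

## 3 Velocity matching on delay windows

### 3.1 Theoretical objective and distribution shift

We measure time in sampling steps and apply VM, with a time-dependent field, to the trajectory $k\mapsto Z_k$. By stationarity the objective is the same on every sampling interval, namely
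$$\mathcal L[\hat f]=\int_0^1\mathbb E\,\big|Z_1-Z_0-\hat f(s,\tilde Z_s)\big|^2ds,\qquad \tilde Z_s=(1-s)Z_0+sZ_1.\tag{3}$$
Its minimizer is $\hat f_*(s,z)=\mathbb E[Z_1-Z_0\mid\tilde Z_s=z]$. We denote by $\rho_s$ the density of $\tilde Z_s$, so that $\rho_1=\rho_0$. Fields and densities are extended periodically in time, and the learned system is
$$\partial_t\hat z(t)=\hat f(t,\hat z(t)),\qquad \hat z(0)=Z_0.\tag{4}$$
No noise is added during the rollout.

We call $\hat f$ *admissible* if $\hat f$ and $\partial_z\hat f$ are continuous on $[0,1]\times\mathbb R^{nm}$ and $\mathcal L[\hat f]<\infty$. The minimizer is admissible (Appendix B.1). With $g=\hat f-\hat f_*$, the *excess risk* and the *defect* of $\hat f$ are
$$\mathcal E=\mathcal L[\hat f]-\mathcal L[\hat f_*]=\int_0^1\!\!\int|g|^2\rho_s\,dz\,ds,\qquad \mathcal D=\int_0^1\!\!\int|\operatorname{div}(g\rho_s)|\,dz\,ds.$$

> **Lemma 3.1 (Control of the distribution shift).** Let $\hat f$ be admissible and $N\in\mathbb N$. After enlarging the probability space, there is an event $\Omega_N$ of probability at least $1-N\mathcal D$ on which (4) has a solution on $[0,N]$, and such that
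> $$\mathbb E\big[1_{\Omega_N}\varphi(\hat z(t))\big]\le\int\varphi\,\rho_t\,dz\qquad\text{for all measurable }\varphi\ge0\text{ and } t\le N.\tag{5}$$
> For $\hat f=\hat f_*$, the solution is almost surely global and $\hat z(t)\sim\rho_t$ for all $t\ge0$.

The last assertion is the standard preservation of marginals (compare Ambrosio et al., 2008, Section 8.1). We write $\|U\|_N=\|1_{\Omega_N}U\|$. For smooth fields the defect is controlled by the excess risk.

> **Lemma 3.2 (Defect estimate).** Suppose that $g$ is $C^2$ in $z$, with $|\partial_zg|\le M$ and $|\Delta_zg|\le M$. Then, with $I=\sqrt{nm}\,(m+1)/\sigma$,
> $$\mathcal D\le\sqrt{nmM(1+I)}\;\mathcal E^{1/4}+I\,\mathcal E^{1/2}.$$

Both lemmas are proved in Appendix B.2.

### 3.2 A stability estimate without Lipschitz constants

By Lemma 3.1, each learned window is distributed as a piece of a true trajectory. This says nothing about the dynamics, since the identity map has the same property. What is needed is that successive windows fit together: the content of slot $j$ should reappear in slot $j+K$ after $K$ steps.

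For integers $L,K\ge1$, define
$$\epsilon(L,K)=4\,\mathcal N\Big(\frac{2p^{3/2}}{L}\Big),\qquad p=\lceil\log(1+KL)\rceil.$$

> **Theorem 3.3 (Stability estimate).** Let $\hat f$ be admissible. If $j\ge L$, $j+K\le m-L$ and $0\le k\le N-K$, then
> $$\big\|\hat z^{\,j+K}(k+K)-\hat z^{\,j}(k)\big\|_N\le\epsilon(L,K)+2K(m+1)\sqrt{\mathcal E}.\tag{6}$$

If $dS\le\Gamma\,d\omega/2\pi$, then (1) gives $\epsilon(L,K)\le8\sqrt\Gamma\,p^{3/4}L^{-1/2}$. The estimate does not depend on the Lyapunov exponents of the system or on the derivatives of $\hat f_*$.

The proof is given in Appendix B.3 and rests on the following observation. The $m$ slots of $\tilde Z_s$ are linear combinations of $m+1$ observations. Only one direction is therefore undetermined, namely the sequence $((-q)^j)_j$ with $q=s/(1-s)$. As $s$ runs from $0$ to $1$, this sequence moves from the recent end of the window to the old end, alternating in sign. In the interior of the window, errors can thus build up only near the Nyquist frequency. By Lemma 3.1, the learned window never has more energy at that frequency than the data.

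## 4 Statistical guarantees

### 4.1 Long-time statistics and rate of convergence

Put $J=\lfloor m/3\rfloor$ and $H=\lfloor m/6\rfloor$. The output of the model is the sequence $\hat Y_k=\hat z^{\,2J}(k)$, read from a fixed interior slot. For an observable $\psi$ of length $r$, write $\mathbb E\psi=\mathbb E\psi(Y_0,\dots,Y_{r-1})$ and
$$\eta_\psi(H)=\big\|\langle\psi\rangle_H(Y)-\mathbb E\psi\big\|.$$
This is the sampling error of a true trajectory of length $H$.

> **Theorem 4.1 (Long-time statistics).** Let $\psi$ be an observable of length $r\le m/6$.
>
> 1. For $\hat f=\hat f_*$, the limit $\bar\psi=\lim_{N\to\infty}\langle\psi\rangle_N(\hat Y)$ exists almost surely, and
> $$\|\bar\psi-\mathbb E\psi\|\le\eta_\psi(H)+r\,\epsilon(J,J).\tag{7}$$
> If $X$ is ergodic and $S(\{\pi\})=0$, the right-hand side tends to zero as $m\to\infty$. If the autocovariances of $Y_k$ and of $\psi(Y_k,\dots,Y_{k+r-1})$ are absolutely summable, it is $O(m^{-1/2}\log^{3/4}m)$.
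>
> 2. For every admissible $\hat f$ and every positive multiple $N$ of $H$,
> $$\big\|\langle\psi\rangle_N(\hat Y)-\mathbb E\psi\big\|_{2N}\le\eta_\psi(H)+r\,\epsilon(J,J)+r\,m^2\sqrt{\mathcal E}.\tag{8}$$

The proof is given in Appendix C.1. The noise level and the sampling step are fixed and need not be small.

Each $\hat Y_k$ produced by $\hat f_*$ has exactly the law of $Y_0$. Truncation therefore extends the convergence, in $L^1$, to products of two coordinates, so that all temporal correlations are recovered.

For approximate minimizers, (8) and Lemma 3.2 give correct statistics with high probability for $o(\mathcal E^{-1/4})$ steps, at fixed $m$, $\sigma$ and $M$. A Grönwall argument covers only $O(\log(1/\mathcal E))$ steps.

**Remark 1 (Removing the spectral condition).** The condition $S(\{\pi\})=0$ holds for every weakly mixing signal. In general it can be enforced by listing each sample twice before the noise is added. Let $X'_k=X_{\lfloor(k+U)/2\rfloor}$, with $U$ uniform on $\{0,1\}$ and independent of $X$. This sequence is stationary, and it is ergodic if $X$ is, being a factor of the tower of height two over $X$. The sums $\sum_{k<N}(-1)^kX'_k$ reduce to at most two terms, so its spectral measure has no atom at $\pi$. Since $X'_{2k}=X_k$, the statistics of the original sequence are those of observables depending on every second entry. Theorem 4.1 thus covers every ergodic signal.

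The exponent $1/2$ cannot be improved for any Gaussian signal.

> **Proposition 4.2 (Sharpness).** Let $X$ be Gaussian, let $a^2$ be the variance of the first component $y^{(1)}$ of $Y_0$, and let $\psi(y)=a\cos(y^{(1)}/a)$. Then $\|\bar\psi-\mathbb E\psi\|\ge a/\sqrt{2enm}$ for every $m\ge6$.

The guarantee also passes to the empirical objective. Given samples $x_1,\dots,x_{N_t}$ of one realization of $X$, let $X^\circ$ be their periodic extension with a uniformly distributed phase. For the signal $X^\circ$, (3) is the empirical VM objective with injected noise, the trajectory being closed into a loop.

> **Corollary 4.3 (Training on one trajectory).** Let $X$ be ergodic. Let $\bar\psi^\circ$ be the long-time average produced by the empirical minimizer, started from a window of an independent copy of $Y$. Then, for almost every training trajectory and every $a>0$,
> $$\limsup_{N_t\to\infty}\ \mathbb P\big(|\bar\psi^\circ-\mathbb E\psi|>a\big)\le a^{-2}\big(\eta_\psi(H)+r\,\epsilon(J,J)\big)^2.$$

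Both results are proved in Appendix C.2.

### 4.2 Forecasts

Correct averages alone could be obtained by replaying a stored trajectory. We now show that the VM model also continues the trajectory it is given.

Let $(X(t))_{t\in\mathbb R}$ be stationary, centered and mean-square continuous, and let $X_k=X(k\Delta t)$. Let $\mathcal F$ be the $\sigma$-algebra generated by $(X(t))_{t\le0}$. Fix a lead time $T>0$ and run (4), with $\hat f=\hat f_*$, for $K=\lceil T/\Delta t\rceil$ steps. The forecast for time $t\in(0,T]$ is the corresponding slot of the final window,
$$Y^{\mathrm f}(t)=\hat z^{\,K-\lceil t/\Delta t\rceil}(K).$$

> **Theorem 4.4 (Joint law of past and forecast).** Let $\Delta t\to0$, $m\Delta t\to\infty$ and $\sigma\to\sigma_*\in[0,\infty)$. For all $0<t_1<\dots<t_r\le T$, every observable $\psi$ of length $r$ and every $V\in L^2(\mathcal F)$,
> $$\mathbb E\big[V\psi\big(Y^{\mathrm f}(t_1),\dots,Y^{\mathrm f}(t_r)\big)\big]\longrightarrow\mathbb E\big[V\psi\big(X(t_1)+\sigma_*\xi_1,\dots,X(t_r)+\sigma_*\xi_r\big)\big].\tag{9}$$
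> Moreover,
> $$\|Y^{\mathrm f}(T)-X(T)\|^2\longrightarrow2\,\big\|X(T)-\mathbb E[X(T)\mid\mathcal F]\big\|^2+n\sigma_*^2.\tag{10}$$

The proof is given in Appendix C.3. Suppose that $\sigma_*=0$ and that the past of the signal determines its future, as it does for an observable deterministic system. Then (10) says that the forecast converges to the truth.

In general, (9) says that no fixed test against the past distinguishes the forecast from a sample of the true conditional law. The forecast is a function of the data, so its apparent randomness comes from the noise and the remote past, which no fixed $V$ resolves. The factor $2$ in (10) is that of a single member of a perfect ensemble (Leith, 1974).

Theorem 4.4 places no upper bound on $m$. For a weakly mixing signal, one sequence of models therefore has both consistent long-time statistics and the property (9).

### 4.3 Autonomous models and Jacobian matching

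We return to full-state observations and to autonomous models without memory, as in the experiments of Farenga and Manzoni (2026). Let $f\in C^1(\mathbb R^n;\mathbb R^n)$ have flow $x(t,x_0)$, and let $\mu$ be a compactly supported invariant probability measure. After modifying $f$ away from the support of $\mu$, we may assume that it has a global Lipschitz constant $\Lambda>0$.

Take $X_k=x(k\Delta t,x_0)$ with $x_0\sim\mu$ and $\Delta t\le1$, and let $m=1$. The autonomous VM minimizer and its training density are
$$\bar f(y)=\mathbb E\Big[\frac{Y_1-Y_0}{\Delta t}\,\Big|\,\tilde Z_\tau=y\Big],\qquad\bar\rho=\int_0^1\rho_s\,ds,$$
where $\tau$ is uniform on $[0,1]$ and independent of the data. Let $\hat x$ solve $\partial_t\hat x=\bar f(\hat x)$ with $\hat x(0)\sim\bar\rho$.

> **Theorem 4.5 (Consistency without Jacobian matching).** There is a constant $C$, depending only on $n$, $f$ and $\mu$, with the following property. For every $1$-Lipschitz $\psi$, the limit $\bar\psi=\lim_{t\to\infty}t^{-1}\int_0^t\psi(\hat x(u))\,du$ exists almost surely, and for every $T>0$
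> $$\mathbb E\Big|\bar\psi-\int\psi\,d\mu\Big|\le Ce^{\Lambda T}(\Delta t+\sigma)+\mathbb E\Big|\frac1T\int_0^T\psi(x(t,x_0))\,dt-\int\psi\,d\mu\Big|.\tag{11}$$
> If $\mu$ is ergodic, the left-hand side therefore tends to zero as $\Delta t,\sigma\to0$, at arbitrary relative rates. On the other hand,
> $$\liminf_{\Delta t,\sigma\to0}\int|\partial_x\bar f-\partial_xf|\,\bar\rho\,dx\ge\frac1{\sqrt n}\Big|\int\operatorname{div}f\,d\mu\Big|.\tag{12}$$

The proof is given in Appendix C.4. For the classical Lorenz system, the right-hand side of (12) equals $41/(3\sqrt3)$. The statistics converge while the Jacobian does not.

Conversely, no closeness condition on vector fields could give the theorem. For $f(x)=x^2/(1+x^2)$ and $\mu=\delta_0$, every orbit of $f+c$ is unbounded, however small $c>0$ is.

The bound (12) does not contradict the implicit regularization result of Farenga and Manzoni. That result concerns noise-free data, a bounded class of fields, and only the direction of the flow.

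**Remark 2 (Uniform collocation is singled out).** The proof uses the identity $\operatorname{div}(\bar f\bar\rho)=0$, which holds for every stationary signal. Suppose that it holds for all periodic scalar signals and all $\sigma>0$ when $\tau$ has some law $\nu$. Testing against $\varphi\in C_c^\infty$ and letting $\sigma\to0$ gives
$$\sum(b-a)\int\varphi'(a+s(b-a))\,d\nu(s)=0,$$
where the sum runs over the steps $a\to b$ of any cycle. For the cycle $0,1,1-\frac1N,\dots,\frac1N,0$, the limit $N\to\infty$ yields $\int\varphi'\,d\nu=\int_0^1\varphi'\,ds$. Hence $\nu$ is uniform.

## 5 Conclusions

On delay windows, the minimizer of the VM objective asymptotically reproduces the multi-time statistics of an arbitrary ergodic signal along a single rollout, and continues an observed trajectory with the correct law. Trajectory objectives with the same memory can collapse to the mean. The guarantee comes from the exact invariance of the training distribution and from the linear structure of the interpolant. It needs no information on the Jacobian.

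The results have several limitations. The infinite-horizon statements concern exact minimizers and exact integration of the learned system; for approximate minimizers we prove a polynomial horizon. Corollary 4.3 gives no sample complexity, and we do not address optimization. Memory multiplies the state dimension by $m$. Without memory, (11) gives only a logarithmic rate for summable correlations, and we do not know whether this rate can be improved.

## A Proof of Proposition 2.1

1. *Teacher forcing.* The minimizer is $G_*z=\mathbb E[Z_1\mid Z_0=z]$. It is linear, with $(G_*z)^0=\sum_ja_jz^j$ for some matrices $a_j$, and $(G_*z)^j=z^{j-1}$ for $j\ge1$.

   Let $\Sigma$ be the covariance of $Z_0$. Then $\Sigma-G_*\Sigma G_*^\top$ is the covariance of $Z_1-G_*Z_0$, whose slot $0$ contains the independent term $\sigma\xi_1$. If $G_*^\top u=\lambda u$, it follows that
   $$(1-|\lambda|^2)\,u^*\Sigma u\ge\sigma^2|u^0|^2.$$
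   For $|\lambda|\ge1$ this forces $u^0=0$. The equations $a_j^\top u^0+u^{j+1}=\lambda u^j$, $0\le j\le m-2$, then give $u=0$.

2. *Rollouts.* In the autoregressive case, $\mathbb E[Z_k\mid Z_0]=G_*^kZ_0$ for all $k$. So $G_*$ minimizes every term of (2). Any other minimizer must then minimize the first term, and therefore equals $G_*$ almost everywhere. ∎

## B Proofs of Section 3

### B.1 Structure of the minimizer

Let $W=(Y_1,Y_0,\dots,Y_{1-m})$, with slots $W^0,\dots,W^m$, and let $\mathbf X$ be the corresponding vector of signal values. Then $\tilde Z_s=A_sW$ and $Z_1-Z_0=\dot AW$, where
$$(A_sw)^j=sw^j+(1-s)w^{j+1}\quad(0\le j<m),\qquad\dot A=\partial_sA_s.$$
We identify $A_s$ with an $m\times(m+1)$ matrix acting on each of the $n$ components. The matrix $A_sA_s^\top$ is tridiagonal Toeplitz, with diagonal $s^2+(1-s)^2$ and off-diagonal $s(1-s)$. Its least eigenvalue is
$$1-2s(1-s)\Big(1+\cos\frac\pi{m+1}\Big)\ge\sin^2\frac\pi{2m+2}\ge\frac1{(m+1)^2}.\tag{13}$$

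Let $\gamma_s$ be the centered Gaussian density with covariance $\sigma^2A_sA_s^\top$, and let $A_s^+=A_s^\top(A_sA_s^\top)^{-1}$. Conditioning first on $\mathbf X$ gives $\rho_s(z)=\mathbb E\,\gamma_s(z-A_s\mathbf X)>0$ and
$$w(s,z):=\mathbb E[W\mid\tilde Z_s=z]=A_s^+z+(\mathrm{Id}-A_s^+A_s)\frac{\mathbb E[\mathbf X\,\gamma_s(z-A_s\mathbf X)]}{\rho_s(z)}.$$
By dominated convergence, $\rho$ is $C^1$ on $[0,1]\times\mathbb R^{nm}$, and $w$ is continuous together with all its $z$-derivatives. For every $(s,z)$ and every slot $j$,
$$A_sw(s,z)=z,\qquad\hat f_*(s,z)=\dot Aw(s,z),\qquad\int|w^j(s,\cdot)|^2\rho_s\,dz\le R^2,\tag{14}$$
the last bound by Jensen's inequality. In particular $\hat f_*$ is admissible. Differentiating $\mathbb E\varphi(\tilde Z_s)$ for $\varphi\in C_c^\infty$ gives
$$\partial_s\rho_s+\operatorname{div}(\hat f_*\rho_s)=0.\tag{15}$$

### B.2 Proof of Lemmas 3.1 and 3.2

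*Proof of Lemma 3.1.*

1. *A weighted bound.* By (15),
   $$d:=\frac{\partial_t\rho+\operatorname{div}(\hat f\rho)}{\rho}=\frac{\operatorname{div}(g\rho)}{\rho}.$$
   Let $t_*$ be the maximal existence time of (4), and write $d(t)=d(t,\hat z(t))$. Since $\rho_1=\rho_0$, Liouville's formula gives, for all $t<t_*$,
   $$\rho_t(\hat z(t))\det\frac{\partial\hat z(t)}{\partial\hat z(0)}=\rho_0(\hat z(0))\exp\int_0^td(u)\,du.$$
   Put $\theta(t)=1_{\{t<t_*\}}\exp(-\int_0^t|d|)$. The flow is injective, so a change of variables yields
   $$\mathbb E[\theta(t)\varphi(\hat z(t))]\le\int\varphi\,\rho_t\,dz\qquad(\varphi\ge0).\tag{16}$$

2. *The event.* Let $\kappa$ be an independent exponential variable of mean one, and set $\Omega_N=\{\int_0^{t_*\wedge N}|d|<\kappa\}$. By (16),
   $$\mathbb P(\Omega_N^c)=\mathbb E\Big[1-\exp\Big(-\int_0^{t_*\wedge N}|d|\Big)\Big]=\int_0^N\mathbb E\big[\theta(t)|d(t)|\big]\,dt\le N\mathcal D.$$

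3. *Existence.* For $t\le N$ we have $\mathbb P(\Omega_N,\ t<t_*\mid Z_0)\le\theta(t)$. Taking $\varphi=|\hat f(t,\cdot)|$ in (16) shows that $\int_0^{t_*\wedge N}|\partial_t\hat z|<\infty$ almost surely on $\Omega_N$. Hence $t_*>N$ almost surely on $\Omega_N$, and (5) follows from (16).

   For $\hat f_*$ we have $\mathcal D=0$. Then (5) is an inequality between two probability measures, which must be equal. ∎

*Proof of Lemma 3.2.* The score $\nabla\log\rho_s$ is a conditional expectation of the score of $\gamma_s$. By Jensen's inequality and (13),
$$\int|\nabla\log\rho_s|^2\rho_s\,dz\le nm(m+1)^2/\sigma^2=I^2.$$
Since $|g||\partial_zg|\rho_s$ is integrable, we may integrate by parts using cutoff functions:
$$\int|\partial_zg|^2\rho_s=-\int g\cdot\Delta_zg\,\rho_s-\int g\cdot(\partial_zg)\nabla\rho_s\le M(1+I)\Big(\int|g|^2\rho_s\Big)^{1/2}.$$
Now use $|\operatorname{div}(g\rho_s)|\le(\sqrt{nm}\,|\partial_zg|+|g||\nabla\log\rho_s|)\rho_s$ and apply the Cauchy–Schwarz inequality in $z$ and $s$. ∎

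### B.3 Proof of Theorem 3.3

If $L<p$, then $\epsilon(L,K)=4R$, while the left-hand side of (6) is at most $2R$ by (5). Assume therefore that $L\ge p$, and put
$$\ell=\lfloor L/p\rfloor\ge\frac{L}{2p},\qquad L'=p\ell\le L,\qquad\delta=\frac{2p^{3/2}}{L}.$$
We identify a real polynomial $b(\zeta)=\sum_jb_j\zeta^j$ with its coefficient vector, and write $[b,w]=\sum_jb_jw^j\in\mathbb R^n$. Under this identification, $A_s^\top$ is multiplication by $s+(1-s)\zeta$, acting on polynomials of degree less than $m$.

1. *A filter that removes the Nyquist frequency.* We use a power of a single filter, as in filter sharpening (Kaiser and Hamming, 1977). Define
   $$B(\zeta)=\frac1{\ell^2}\sum_{|l|<\ell}(\ell-|l|)(-\zeta)^l,\qquad Q=(1-B)^p.$$
   Then $Q(\zeta)=Q(1/\zeta)$, and the exponents of $Q$ lie in $[-L'+p,\,L'-p]$. On the unit circle,
   $$0\le B(e^{i\omega})=\frac1{\ell^2}\Big|\sum_{l=0}^{\ell-1}(-e^{i\omega})^l\Big|^2\le\min\Big\{1,\frac1{\ell^2\cos^2(\omega/2)}\Big\}.$$
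   Hence $0\le Q\le1$ there. Since $\sqrt p/\ell\le\delta$, we also have
   $$(1-Q)^2\le\min\{1,pB\}\le\min\{1,\delta^2/\cos^2(\omega/2)\}.$$
   By (5) and the definition of $S$, for every integer time $k'\le N$ and every $c\in[L',m-L']$,
   $$\big\|\hat z^{\,c}(k')-[\zeta^cQ,\hat z(k')]\big\|_N\le\Big(\int|1-Q(e^{i\omega})|^2\,dS\Big)^{1/2}\le\mathcal N(\delta).\tag{17}$$

2. *The filter on the negative real axis.* For $q\in[0,1]$, let $h(q)=q^{L'}Q(-q)=(-\chi(q))^p$, where
   $$\chi(q)=q^\ell\big(B(-q)-1\big)=\sum_{l=1}^{\ell-1}\frac{\ell-l}{\ell^2}\,q^{\ell-l}(1-q^l)^2.$$
   With $u=q^l$ and $a=(\ell-l)/l$, the function $q^{\ell-l}(1-q^l)^2$ equals $u^a(1-u)^2$. It is unimodal and vanishes at both endpoints. It is bounded by $u^a(1-u)\le1/(a+1)=l/\ell$.

   Since $\sum_l(\ell-l)l/\ell^3\le1/6$, we obtain $0\le\chi\le1/6$ and $\int_0^1|\chi'|\le1/3$. Therefore
   $$h(0)=h(1)=0,\qquad|h|\le1,\qquad\int_0^1|h'|\,dq\le2p\,6^{-p}\le3^{-p}.\tag{18}$$

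3. *A moving test polynomial.* Fix an integer $c\in[L',m-L']$. With $q=s/(1-s)$, set
   $$b_s(\zeta)=\begin{cases}\zeta^c\big(Q(\zeta)-h(q)(-\zeta)^{-L'}\big),&0\le s\le\frac12,\\[3pt]\zeta^c\big(Q(\zeta)-h(1/q)(-\zeta)^{L'}\big),&\frac12\le s\le1.\end{cases}$$
   This is a continuous, piecewise $C^1$ family of polynomials of degree at most $m$, with $b_0=b_1=\zeta^cQ$. On each half of $[0,1]$ only one coefficient varies. By (18),
   $$\int_0^1\sum_l|\partial_sb_{s,l}|\,ds\le2\cdot3^{-p}.\tag{19}$$

   For $0<s<1$ we have $b_s(-q)=0$, by the definition of $h$ and the symmetry of $Q$. Moreover, $b_0$ has no constant term and $b_1$ has degree less than $m$. Hence, for every $s\in[0,1]$, there is a unique polynomial $\beta_s$ of degree less than $m$ with $b_s=A_s^\top\beta_s$. At the endpoints,
   $$\beta_0=\zeta^{c-1}Q,\qquad\beta_1=\zeta^cQ.$$
   The family $\beta_s=(A_sA_s^\top)^{-1}A_sb_s$ is continuous and piecewise $C^1$. By Parseval's identity the coefficient vector of $Q$ has norm at most one, so $|b_s|\le2$. By (13), $|\beta_s|\le2(m+1)$.

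4. *One step.* Let $k'<N$ be an integer, and abbreviate $z=\hat z(k'+s)$ and $w=w(s,z)$. By (14), $z=A_sw$ and $\partial_sz=\dot Aw+g(s,z)$. Consequently
   $$\frac d{ds}[\beta_s,z]=[\partial_s\beta_s,A_sw]+[\beta_s,\dot Aw]+[\beta_s,g]=[\partial_sb_s,w]+[\beta_s,g].$$
   By (5) and (14), every slot of $w$ satisfies $\|w^l\|_N\le R$. By (5) again, $\int_0^1\|g(s,z)\|_N\,ds\le\sqrt{\mathcal E}$. Integrating in $s$, and using Minkowski's inequality together with (19), we get
   $$\big\|[\zeta^cQ,\hat z(k'+1)]-[\zeta^{c-1}Q,\hat z(k')]\big\|_N\le2\cdot3^{-p}R+2(m+1)\sqrt{\mathcal E}.\tag{20}$$

5. *Conclusion.* Sum (20) over $(k',c)=(k+l-1,\,j+l)$ for $l=1,\dots,K$, and apply (17) at the initial and final times only. The left-hand side of (6) is then at most
   $$2\mathcal N(\delta)+2K3^{-p}R+2K(m+1)\sqrt{\mathcal E}.$$
   The choice of $p$ and (1) give $K3^{-p}R\le R/L\le\mathcal N(\delta)$. This proves (6). ∎

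## C Proofs of Section 4

### C.1 Proof of Theorem 4.1

1. *One block.* Let $k\in\{0,H,\dots,N-H\}$ and $0\le l\le H+r-2$. Since $r\le H$, we have $l\le J$ and $k+l\le2N$. For $l\ge1$, apply Theorem 3.3 with $L=J$, $K=l$ and $j=2J-l$. Using the monotonicity of $\epsilon$ in $K$ and the bound $2J(m+1)\le m^2$, we get
   $$\big\|\hat Y_{k+l}-\hat z^{\,2J-l}(k)\big\|_{2N}\le\epsilon(J,J)+m^2\sqrt{\mathcal E}.$$
   For $l=0$ the left-hand side vanishes.

   Under $\rho_0$, the sequence $(z^{2J-l})_{0\le l\le J}$ has the law of $(Y_l)_{0\le l\le J}$. By (5), the average $\langle\psi\rangle_H$ of the sequence $(\hat z^{\,2J-l}(k))_l$ is therefore within $\eta_\psi(H)$ of $\mathbb E\psi$ in the norm $\|\cdot\|_{2N}$. The Lipschitz property of $\psi$ gives
   $$\big\|\langle\psi\rangle_H(\hat Y_{k+\cdot})-\mathbb E\psi\big\|_{2N}\le\eta_\psi(H)+r\,\epsilon(J,J)+r\,m^2\sqrt{\mathcal E}.$$
   Averaging over the $N/H$ blocks proves (8).

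2. *Infinite horizon.* For $\hat f_*$, the time-one map of (4) preserves $\rho_0$, so $\hat Y$ is stationary. By the ergodic theorem, $\langle\psi\rangle_N(\hat Y)$ converges almost surely and in $L^2$. Letting $N\to\infty$ in (8), with $\mathcal E=\mathcal D=0$, gives (7).

3. *Convergence and rate.* If $X$ is ergodic, then so is $Y$, because the product of an ergodic and a mixing system is ergodic. Thus $\eta_\psi(H)\to0$. If $S(\{\pi\})=0$, then $\epsilon(J,J)\to0$ by (1).

   Under the summability assumptions, $\eta_\psi(H)=O(H^{-1/2})$ and $S$ has a bounded density. The rate then follows from (1). ∎

### C.2 Proof of Proposition 4.2 and Corollary 4.3

*Proof of Proposition 4.2.* For Gaussian data, $\hat f_*$ is linear in $z$, and so is its time-one map $F$. By Lemma 3.1, $F\Sigma F^\top=\Sigma$, where $\Sigma$ is the covariance of $Z_0$. Hence $\Theta=\hat z(k)^\top\Sigma^{-1}\hat z(k)$ does not depend on $k$. It has the $\chi^2$ law with $nm$ degrees of freedom, and thus variance $2nm$.

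The variable $U=\hat Y_0^{(1)}/a$ is standard Gaussian, and $\Theta-U^2$ is independent of it. By stationarity,
$$\operatorname{Cov}(\bar\psi,\Theta)=\operatorname{Cov}(\psi(\hat Y_0),\Theta)=a\,\mathbb E[(U^2-1)\cos U]=-a\,e^{-1/2}.$$
Since $\mathbb E\bar\psi=\mathbb E\psi$, the Cauchy–Schwarz inequality concludes the proof. ∎

*Proof of Corollary 4.3.* After centering, $X^\circ$ satisfies Assumption 1, so (7) holds for it. We mark its associated quantities with $\circ$.

By Birkhoff's theorem, for almost every training trajectory, all finite-dimensional laws of $X^\circ$ converge weakly to those of $X$, together with their second moments. Indeed, only boundedly many blocks of a given length wrap around the loop, and each coordinate has second moment $N_t^{-1}\sum_k|x_k|^2$.

It follows that $\mathbb E^\circ\psi\to\mathbb E\psi$ and $\eta^\circ_\psi(H)\to\eta_\psi(H)$. The autocovariances converge, so $S^\circ\to S$ weakly on the circle. The integrand defining $\mathcal N$ is continuous, and therefore $\epsilon^\circ(J,J)\to\epsilon(J,J)$.

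Chebyshev's inequality now gives the claimed bound when the initial window is drawn from $\rho_0^\circ$. Since $\rho_0^\circ>0$, the average $\bar\psi^\circ$ is defined for Lebesgue-almost every initial window. Finally, $\rho^\circ_0\to\rho_0$ pointwise, and hence in $L^1$ by Scheffé's lemma. So the same bound holds for initial windows drawn from $\rho_0$. ∎

### C.3 Proof of Theorem 4.4

1. *The final window continues the past.* Put $Y'_k=\hat z^{\,K-k}(K)$ for $K-m<k\le K$. By Lemma 3.1, $(Y'_k)$ has exactly the law of $(Y_k)$ over this range.

   Fix $u_-<u_+<0$, and let $L=\lfloor|u_+|/\Delta t\rfloor$. Since $m\Delta t\to\infty$, Theorem 3.3 eventually applies, with initial time $0$ and $j=-k$, to all $k$ with $k\Delta t\in[u_-,u_+]$. It gives $\|Y'_k-Y_k\|\le\epsilon(L,K)$.

   Here $\delta=2p^{3/2}/L=O(\Delta t\,|\log\Delta t|^{3/2})$. The measure $S$ is the sum of $n\sigma^2d\omega/2\pi$ and the spectral measure of the signal. We have $\cos^2(\omega/2)\ge\frac12$ for $|\omega|\le\pi/2$, and $|1-e^{i\omega}|^2\ge2$ otherwise. Therefore
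   $$\mathcal N(\delta)^2\le2n\sigma^2\delta+2\delta^2\|X(0)\|^2+\tfrac12\|X(\Delta t)-X(0)\|^2\longrightarrow0.$$
   Thus $\|Y'_k-Y_k\|\to0$, uniformly over $k\Delta t\in[u_-,u_+]$.

2. *Joint law.* Both sides of (9) are linear functionals of $V\in L^2(\mathcal F)$ with uniformly bounded norms. By density and mean-square continuity, it suffices to treat
   $$V=G(X(u_1),\dots,X(u_d)),$$
   with $G$ bounded and Lipschitz and all $u_l<0$.

   The average of $\lceil\Delta t^{-1/2}\rceil$ consecutive observations ending at index $\lfloor u_l/\Delta t\rfloor$ converges to $X(u_l)$ in $L^2$. Let $V(Y)$ denote $G$ evaluated at these averages, and define $V(Y')$ in the same way. Then $V(Y)\to V$ in $L^2$, and by Step 1 also $V(Y')\to V$ in $L^2$.

   With $k_l=\lceil t_l/\Delta t\rceil$, the equality of laws gives
   $$\mathbb E\big[V(Y')\,\psi(Y'_{k_1},\dots,Y'_{k_r})\big]=\mathbb E\big[V(Y)\,\psi(Y_{k_1},\dots,Y_{k_r})\big].$$
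   Since $Y'_{k_l}=Y^{\mathrm f}(t_l)$, the left-hand side differs from that of (9) by $o(1)$. The right-hand side converges to that of (9), because the $k_l$ are eventually distinct and the noise is independent of $X$.

3. *Mean-square error.* Let $P=\mathbb E[X(T)\mid\mathcal F]$. The forecast is a function of the past signal and of noise independent of $X$. Hence
   $$\mathbb E[Y^{\mathrm f}(T)\cdot X(T)]=\mathbb E[Y^{\mathrm f}(T)\cdot P]\longrightarrow\|P\|^2,$$
   by (9) applied to each component. Moreover, $\|Y^{\mathrm f}(T)\|^2=\|X(T)\|^2+n\sigma^2$. Expanding the square gives (10). ∎

### C.4 Proof of Theorem 4.5

1. *Invariance.* We have $\Delta t\,\bar f\bar\rho=\int_0^1\hat f_*(s,\cdot)\rho_s\,ds$, so $\bar f$ is smooth. By (15) and $\rho_1=\rho_0$, we get $\operatorname{div}(\bar f\bar\rho)=0$. The proof of Lemma 3.1 applies to the pair $(\bar f,\bar\rho)$ with $d=0$. Thus $\hat x$ is almost surely global and is a stationary process.

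2. *Consistency.* Put $\tilde X_s=(1-s)X_0+sX_1$ and $v=(X_1-X_0)/\Delta t$. The acceleration is bounded on the support of $\mu$, so
   $$|\tilde X_s-x(s\Delta t,x_0)|\le C\Delta t^2,\qquad|v-f(x(s\Delta t,x_0))|\le C\Delta t.\tag{21}$$
   The noise in $\tilde Z_s$ has density $\gamma_s$, with variance $\sigma_s^2=\sigma^2(s^2+(1-s)^2)\ge\sigma^2/2$ in each component. Its covariance with $\sigma(\xi_1-\xi_0)$ is $\sigma^2(2s-1)\,\mathrm{Id}$. Gaussian regression therefore gives
   $$(\bar f-f)(y)\,\bar\rho(y)=\int_0^1\mathbb E\big[(v-f(y))\,\gamma_s(y-\tilde X_s)\big]\,ds+\frac{\sigma^2}{\Delta t}\int_0^1(1-2s)\,\mathbb E\,\nabla\gamma_s(y-\tilde X_s)\,ds.$$

   By (21), the first term has $L^1$ norm at most $\int_0^1\mathbb E|v-f(\tilde Z_s)|\,ds\le C(\Delta t+\sigma)$.

   The second term vanishes if $\tilde X_s$ is replaced by $x(s\Delta t,x_0)$. Indeed, this point has law $\mu$ for every $s$, and $\gamma_s=\gamma_{1-s}$. Moreover,
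   $$\int|\nabla\gamma_s(y-a)-\nabla\gamma_s(y-b)|\,dy\le C|a-b|/\sigma^2.$$
   By (21), the second term thus has $L^1$ norm at most $C\Delta t$. Altogether,
   $$\int|\bar f-f|\,\bar\rho\,dy\le C(\Delta t+\sigma).\tag{22}$$

3. *Time averages.* Take $\hat x(0)=\tilde Z_\tau$, and put $x'(t)=x(t+\tau\Delta t,x_0)$. This is a true trajectory with initial law $\mu$. Grönwall's lemma, applied with the Lipschitz constant of the true field, gives
   $$|\hat x(t)-x'(t)|\le e^{\Lambda t}|\hat x(0)-x'(0)|+\int_0^te^{\Lambda(t-u)}|\bar f-f|(\hat x(u))\,du.$$
   By Step 1, (21) and (22), the expectation of the right-hand side is at most $Ce^{\Lambda t}(\Delta t+\sigma)$.

   By the ergodic theorem, $\bar\psi$ exists and equals the conditional expectation of $T^{-1}\int_0^T\psi(\hat x(t))\,dt$ given the invariant $\sigma$-algebra. Jensen's inequality gives (11). For ergodic $\mu$, let first $\Delta t,\sigma\to0$ and then $T\to\infty$.

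4. *The Jacobian.* By Step 1, $\operatorname{div}\bar f=-\bar f\cdot\nabla\log\bar\rho$. This function is $\bar\rho$-integrable, since both factors are conditional expectations of square-integrable variables. The function $\log\bar\rho$ is also $\bar\rho$-integrable, since it grows at most quadratically. Stationarity yields
   $$\int\operatorname{div}\bar f\;\bar\rho\,dx=\mathbb E\int_0^1\operatorname{div}\bar f(\hat x(t))\,dt=\mathbb E\big[\log\bar\rho(\hat x(0))-\log\bar\rho(\hat x(1))\big]=0.$$
   As $\Delta t,\sigma\to0$, the measure $\bar\rho\,dx$ converges weakly to $\mu$, and $\operatorname{div}f$ is bounded and continuous. The inequality $|\operatorname{tr}A|\le\sqrt n\,|A|$, applied to $A=\partial_x\bar f-\partial_xf$, now gives (12). ∎
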